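\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{One Seat per Operator\\[0.4em]
{\large Execution Diversity from a Fixed Reward Pool}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rollup that rewards execution sees identities but cannot see who runs them.
Anchuri, Berger, Campanelli and Mamageishvili model this with a node cost $c$,
paid once per operator, and costs $d_a$ and $d_v$ per attention and validation
identity. They show that a non-decreasing reward, split equally, sustains at
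most $1+2d_a/c$ operators with one identity each.

We ask how much of this bound is due to the equal split. We let every identity
choose a label and allow any anonymous payment rule whose total does not fall
when identities are added. With one pool per role, $A\ge3$ operators, of which
$V<A$ also validate, can be sustained in Nash equilibrium with one identity per
role if and only if
\[
  (A-2)(c-d_a)\le \max\{V-2,0\}\cdot\min\{c,d_v\}.
\]
An explicit rule with fixed pools attains this bound. Without validators, any
number of operators can be sustained as soon as three can. If the rollup may also
require deposits, the least budget for $A$ operators falls from quadratic to
linear in $A$, and we determine it to within $2c$.

When $V\ge3$, $d_v>3c$ and the inequality is strict, the rule can be tuned so that
every pure equilibrium has the target population, and so that profitable moves can
reach one from any profile. The results assume known costs and operators that act
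alone. They also need coordination: symmetric equilibria require a quadratic
budget under every non-decreasing rule.

At the costs reported for Arbitrum One, with five validators, the bound rises
from $2$ operators to $35$, and to $1868$ if the two pools are merged.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The safety of an optimistic rollup depends on someone re-executing its blocks.
Attention mechanisms pay for this work by rewarding registered identities that
submit evidence of execution. One execution can serve many identities, so the
quantity that matters is the \emph{execution diversity}, the number of distinct
operators that execute.

Anchuri, Berger, Campanelli and Mamageishvili~\cite{ABCM} study this quantity in a
game with two roles. Running a node costs $c$. Each attention identity costs a
further $d_a$, and each validation identity costs $d_v>d_a$. The reward of each
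role is divided equally among its identities. The rollup wants a \emph{good
equilibrium}, in which $A$ operators hold one attention identity each and $V<A$ of
them also hold one validation identity. If the attention reward does not decrease
with the number of identities, such an equilibrium requires~\cite[Sec.~4]{ABCM}
\begin{equation}
\label{eq:old}
  A\le 1+\frac{2d_a}{c}.
\end{equation}
At their baseline costs for Arbitrum One, this allows two operators.

\paragraph{Two known remedies}
Anchuri et al.\ describe two ways around~\eqref{eq:old}. The first makes proofs
more expensive. Since $d_a$ must reach $(A-1)c/2$, the rollup then pays at least
$cA(A+1)/2$ for executions that cost $cA$. The second lets the reward decrease. In
their example with $30$ operators, two additional identities exhaust the reward,
and there is a second equilibrium with only $15$ operators.

\paragraph{Must the split be equal?}
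Both remedies keep the equal split, which looks forced because the rollup cannot
tell identities apart. But identities can distinguish themselves. Each can attach
a label to its registration, and payments can depend on the labels. A label
certifies nothing and anyone may copy it. We ask what execution diversity a
non-decreasing reward can sustain when it may be divided in this way.

\subsection{Our Contributions}

\paragraph{The exact condition for a good equilibrium}
For $A\ge3$ and $V<A$, we determine when some pair of non-decreasing rules, one per
role, has a good equilibrium (Theorem~\ref{thm:separate}). If $d_a\ge c$, there is
no limit on $A$. If $d_a<c$, at least three validators are needed, and the limit is
\[
  A\le 2+(V-2)\,\frac{\min\{c,d_v\}}{c-d_a}.
\]
Thus each additional validator raises the limit, an effect that is absent
from~\eqref{eq:old}. The limit holds even if operators randomize their labels. It
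is attained by an explicit \emph{seat rule}, which always pays out a fixed pool.

\paragraph{Uniqueness and reachability}
The analysis in~\cite[Sec.~6]{ABCM} does not establish that the target is the only
equilibrium, or that entry and exit lead to it. Suppose that $V\ge3$, $d_v>3c$ and
our condition holds strictly. Then suitable seat rules make every pure equilibrium
a good one with the prescribed $A$ and $V$, and from every profile some sequence of
profitable moves reaches one (Theorem~\ref{thm:unique}). The same holds for $V=0$
when $(A-2)d_a>Ac$.

\paragraph{The price of diversity}
If deposits are allowed, the least non-decreasing budget that sustains $A\ge3$
operators is within $2c$ of $A(c+\max\{c,d_a\})$. The lower bound covers mixed
equilibria with any number of identities per operator. Symmetric equilibria need a
quadratic budget under every non-decreasing rule (Theorem~\ref{thm:price}).

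\paragraph{Sustainable payments and a merged pool}
For three or more single identities with arbitrary costs, we characterize the
payment vectors that a non-decreasing rule can sustain
(Theorem~\ref{thm:general}). For $2\le V<A$, this gives the exact condition for a
good equilibrium when one pool pays both roles (Theorem~\ref{thm:merged}).

\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the ideas and discusses earlier work.
Section~\ref{sec:model} defines the model and the seat rule.
Section~\ref{sec:game} analyzes the game, and Section~\ref{sec:example} evaluates
the results on Arbitrum One. Section~\ref{sec:merged} treats the merged pool and
lists limitations. The longer proofs are in the appendices.

\section{Overview}
\label{sec:overview}

Consider attention alone, with identity cost $d$. The rollup announces $A$ numbered
seats, each worth $w=c+d$, and every identity names a seat. An identity that is
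alone on its seat is paid $w$. When several identities name the same seat, its
payment is shared among the identities that are alone on the other seats. The total
paid does not change.

\paragraph{Why copying does not pay.}
Suppose each seat is held by a different operator. An operator that copies $m\le
A-2$ other seats frees $mw$ and shares it with the other undisturbed holders. It
gains $mw/(A-m)$ and spends $md$. The return is highest at $m=A-2$, where it
receives half of the freed money. So none of these deviations pays if $w\le2d$,
that is, if $c\le d$. The number of operators has dropped out.

\paragraph{Why no rule does better.}
Fix two operators and duplicate the identities of everyone else. Either of the two
could have produced this state, and the rule cannot tell which. It must still pay
out at least as much as before. Whatever it pays to a duplicated label is shared
equally between the original and the copy. One of the two suspects therefore gains
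at least half of what the others were paid. Hence those others can be paid at most
twice their identity costs.

\paragraph{Why validators help.}
This constraint concerns a sum of payments. A validator can recover its node cost
from the validation pool, so it will accept an attention seat that pays only
$d_a$. Every such seat, apart from those of the two suspects, leaves room to pay
other seats more than $2d_a$.

\paragraph{Exposing an owner of two seats.}
A state with every seat filled looks the same whoever owns the seats. However, an
owner of two seats can vacate both, and an owner of one seat cannot. We add a label
$\star$ that wins the pool whenever two seats are vacant. It is useless at the
target and profitable for anyone who is alone on two seats. An averaging argument
then excludes the equilibria in which operators crowd one another's seats.

\subsection{Related Work}

The closest work is~\cite{ABCM}. We take from it the game, the notion of a good
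equilibrium and all cost figures. Its contests descend from Tullock's~\cite{Tul80},
which Appelbaum and Katz~\cite{AK86} studied with entry costs. Mazorra and Della
Penna~\cite{MD23} model costly false identities. They exhibit a symmetric
equilibrium of the equal split that leaves $n$ players a $\Theta(1/n)$ fraction of
the pool, and they obtain sybil-proof rules by shrinking the pool.
Theorem~\ref{thm:price}(iii) extends the upper bound in the former result to all
non-decreasing rules.

Another line of work asks that splitting be unprofitable against \emph{every}
behavior of the opponents. Together with other axioms, this forces proportional
rewards~\cite{CPR19,LS20}. Garimidi, Neuder and Roughgarden~\cite{GNR26} use
Tullock contests for sybil-proof procurement. Li, Wang and Cartlidge~\cite{LWC26}
show that, in a two-parameter family of contests, Tullock's is the only sybil-proof
one without a ceiling on participation. Like~\cite{ABCM}, we require only that
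extra identities be unprofitable in equilibrium. Br\"unjes et al.~\cite{BKKS20}
obtain a target number of stake pools in equilibrium, in a model where players are
limited by their stake. Our operators have no such limit.

Several of our ideas have precedents in games without false identities. Paying only
those who are alone at a site is the exclusive policy of Collet and
Korman~\cite{CK18}. The difficulty of punishing an unidentified deviator under a
balanced budget is central to the theory of partnerships~\cite{Hol82,LM93}. The
label $\star$ plays the part of an objection in Nash implementation~\cite{Mas99}.
Theorem~\ref{thm:general} resembles Border's characterization of reduced-form
auctions~\cite{Bor91} in form, and our notion of reachability is weak acyclicity
under better replies~\cite{You93,FM01}.

\section{Reward Mechanisms as Anonymous Rules with Labels}
\label{sec:model}

\subsection{Intuitions behind the model}

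We keep the assumptions of~\cite{ABCM} about operators. They are identical and risk
neutral, the costs $c>0$ and $d_v>d_a>0$ are known, and an operator must run a node
to back any identity. The rollup gains no means of authentication. A label stands
for anything an identity chooses to say when it registers, and two identities with
the same label receive the same expected payment. In particular, a rule cannot
favor an original over its copy.

\subsection{Rules and Equilibria}

Write $[M]=\{1,\dots,M\}$, $x^+=\max\{x,0\}$ and $w(J)=\sum_{j\in J}w_j$.

\begin{definition}[Reward rule]
A reward rule has a countable set of labels, each with a positive cost. A
\emph{state} $n$ is a finite multiset of labels. The rule pays $p(x,n)\ge0$ to each
identity with label $x$, for a total of $G(n)=\sum_x n_x\,p(x,n)$. The rule is
\emph{non-decreasing} if adding identities never lowers $G$. It has a \emph{fixed
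pool} if $G$ is the same in all nonempty states.
\end{definition}

With \emph{separate pools}, there is an attention rule whose labels cost $d_a$ and a
validation rule whose labels cost $d_v$. Taking one label per rule gives the game
of~\cite{ABCM}. With a \emph{merged pool}, there is one rule, and each label
declares attention, validation or both, at cost $d_a$, $d_v$ or $d_a+d_v$.

There is an unlimited supply of potential operators. Each chooses a finite multiset
of labels in each pool, and it is \emph{active} if it registers any identity. Its
\emph{rent} in a pool is what its identities are paid there minus what they cost.
Its utility is its total rent, less $c$ if it is active. In every profile, all but
finitely many operators are inactive with certainty. Mixed strategies are
independent across operators, and expected payments and costs in a profile are
finite.

\begin{definition}[Good equilibrium]
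A good $(A,V)$-equilibrium is a Nash equilibrium in which $A$ given operators hold
exactly one attention identity each, $V$ given ones among them hold exactly one
validation identity each, and no other identity is registered. Labels may be
random. An identity that declares both roles counts once in each.
\end{definition}

\subsection{The Seat Rule}

\begin{definition}[Seat rule]
\label{def:seat}
Fix $M\ge3$, an identity cost $d$ and target rents $\rho_1,\dots,\rho_M\ge0$. Put
$w_j=d+\rho_j$ and $R=w([M])$. The labels are the \emph{seats} $1,\dots,M$ and
$\star$. A seat is \emph{vacant} if no identity names it and \emph{crowded} if at
least two do. An identity is \emph{lone} if it is the only one on its seat. A
nonempty state is paid as follows.
\begin{enumerate}
\item If at least two seats are vacant and some identity has label $\star$, the
  identities with label $\star$ split $R$ equally.
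\item Otherwise a lone identity on seat $j$ receives $w_j$. Let $W$ be what remains
  of $R$.
  \begin{enumerate}
  \item If there is a lone identity and at most $M-2$ seats are crowded, the lone
    identities split $W$ equally.
  \item If not, the identities on crowded seats split $W$ equally.
  \end{enumerate}
\end{enumerate}
\end{definition}

The rule has the fixed pool $R$. We call a pool \emph{settled} if it contains
exactly one identity on each seat, no $\star$, and the $M$ identities have distinct
owners. The next proposition is proved in Appendix~\ref{app:stable}.

\begin{proposition}
\label{prop:stable}
Let $\rho_{\min}=\min_j\rho_j$ and suppose that
\begin{equation}
\label{eq:rents}
  \rho([M])-2\rho_{\min}\le(M-2)d.
\end{equation}
In a settled pool, no deviation gives the holder of seat $i$ a rent above $\rho_i$,
and no deviation gives an operator outside the pool a positive rent.
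\end{proposition}

\section{The Game}
\label{sec:game}

We begin with a constraint that every non-decreasing rule obeys.

\begin{lemma}[Copying]
\label{lem:copy}
Suppose that only operators $1,\dots,M$ use a pool with a non-decreasing rule, and
that none of them can raise its expected rent there. Let $w_i$ and $b_i$ be the
expected payment and the expected identity cost of operator $i$ in that pool. Then
\begin{equation}
\label{eq:copy}
  w(J)\le(M-|J|)\,b(J)
  \qquad\text{for all }J\subseteq[M]\text{ with }|J|\le M-2.
\end{equation}
\end{lemma}

\begin{proof}
Let $I=[M]\setminus J$ and $k=|I|\ge2$. Draw everyone's identities, and add an
independent second draw of the identities of $J$. In the resulting state, let $P_i$
be the expected payment to the identities of $i\in I$. The two draws for $J$ are
exchangeable, so they have the same expected payment $P\ge0$. Any $i\in I$ can
create this state by registering the second draw itself. Hence $P_i+P-b(J)\le w_i$.
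Summing over $I$ and using that the rule is non-decreasing,
\[
  w(I)+w(J)\le\sum_{i\in I}P_i+2P\le\sum_{i\in I}(P_i+P)\le w(I)+k\,b(J).\qedhere
\]
\end{proof}

\paragraph{Separate pools.}
Our main result says that the case $|J|=M-2$ of the lemma, together with the
operators' option to leave, is the only obstacle to a good equilibrium.

\begin{theorem}
\label{thm:separate}
Let $A\ge3$ and $0\le V<A$. With separate pools, there are non-decreasing rules
that have a good $(A,V)$-equilibrium if and only if
\begin{equation}
\label{eq:frontier}
  (A-2)(c-d_a)\le(V-2)^+\min\{c,d_v\}.
\end{equation}
In that case there are fixed pools of total size $A(c+d_a)+Vd_v$ that have such an
equilibrium in pure strategies.
\end{theorem}

\begin{proof}
\emph{Necessity.} In a good equilibrium each active operator has total rent at
least $c$. Its rent in each pool is nonnegative, since it could leave that pool.
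Choose two active operators, including as many validators as possible, and let $J$
consist of the other $A-2$. By Lemma~\ref{lem:copy}, the attention rents of $J$ sum
to at most $(A-2)d_a$.

The set $J$ contains $(V-2)^+$ validators. Every other member has attention rent at
least $c$, so $\bigl(A-2-(V-2)^+\bigr)c\le(A-2)d_a$. If $V\ge3$, the lemma also
bounds the validation rents of $J$ by $(V-2)d_v$, so
$(A-2)c\le(A-2)d_a+(V-2)d_v$. These inequalities together
are~\eqref{eq:frontier}.

\emph{Sufficiency.} If $V\ge3$, put $r=\min\{c,d_v\}$ and pay validation by the
seat rule with $V$ seats of rent $r$. Condition~\eqref{eq:rents} holds because
$r\le d_v$. If $V\le2$, put $r=0$ and split the pool $Vd_v$ equally. Then any
deviation that registers a validation identity leaves at least $V$ of them, so it
earns no positive rent.

Pay attention by the seat rule with $V$ seats of rent $c-r$, held by the
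validators, and $A-V$ seats of rent $c$. Here~\eqref{eq:rents} reads
$(A-2)c-(V-2)^+r\le(A-2)d_a$, which is~\eqref{eq:frontier}. Every operator has
utility zero, and by Proposition~\ref{prop:stable} no deviation gives more.
\end{proof}

\paragraph{Uniqueness and reachability.}
An \emph{improving path} is a finite sequence of pure profiles in which, at each
step, one operator changes its strategy and strictly increases its utility.

\begin{theorem}
\label{thm:unique}
Let $A\ge3$ and $0\le V<A$. Suppose that $(A-V)c<(A-2)d_a$, and that either $V=0$
or $Vc<(V-2)d_v$. For a sufficiently small $\eta>0$, pay attention by the seat rule
with $A-V$ seats of rent $c+\eta$ and $V$ seats of rent $\eta$. If $V>0$, pay
validation by the seat rule with $V$ seats of rent $c+\eta$, and otherwise offer no
validation pool. Then from every pure profile there is an improving path to a good
$(A,V)$-equilibrium. In particular, every pure equilibrium is a good
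$(A,V)$-equilibrium.
\end{theorem}

The proof is in Appendix~\ref{app:unique}. If $V\ge3$ and $d_v>3c$, the second
hypothesis holds automatically, and the first is the strict form
of~\eqref{eq:frontier}.

\paragraph{The price of diversity.}
A rollup can raise the cost of a label by requiring a deposit, whose opportunity
cost the operator bears. The next theorem, proved in Appendix~\ref{app:price},
allows for this.

\begin{theorem}
\label{thm:price}
Consider non-decreasing rules, separate or merged, with arbitrary deposits. For a
profile, let $\mu$ be the expected number of active operators and $\bar G$ the
expected total payment.
\begin{enumerate}[label=(\roman*)]
\item Every Nash equilibrium satisfies
  $\bar G\ge\max\{2c(\mu-1),\,(c+d_a)\mu\}$.
\item For every $A\ge3$, a deposit of cost $(c-d_a)^+$ and a fixed pool of size
  $A(c+\max\{c,d_a\})$ sustain a good $(A,0)$-equilibrium.
\item Suppose that some operators all use the same mixed strategy, none of them
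  gains by deviating, and everyone else is inactive. Then $\bar G\ge c\mu^2/2$.
\end{enumerate}
\end{theorem}

When $d_a\le c$, keeping the reward non-decreasing therefore costs about twice the
executions themselves, however many operators are wanted.

\section{Worked Example: Arbitrum One}
\label{sec:example}

We use the hourly costs of~\cite[Sec.~5 and App.~C]{ABCM}. They are $c=\$1$,
$d_v=\$56$, and a value of $d_a$ that depends on the trace length $N$ of the
attention proof. Table~\ref{tab:bounds} compares~\eqref{eq:old} with
Theorems~\ref{thm:separate} and~\ref{thm:merged}.

\begin{table}[ht]
\centering
\caption{Limits on $A$ under non-decreasing rewards. The equal-split bound is the
same for every $V<A$. The last two columns are exact for $V=5$.}
\label{tab:bounds}
\medskip
\begin{tabular}{rrrrr}
\toprule
$N$ & $d_a$ & equal split~\cite{ABCM} & separate pools & merged pool\\
\midrule
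$2^{18}$ & \$0.26  & 1  & 6        & 229\\
$2^{20}$ & \$0.91  & 2  & 35       & 1868\\
$2^{21}$ & \$1.81  & 4  & no limit & no limit\\
$2^{24}$ & \$14.27 & 29 & no limit & no limit\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Thirty Operators at the Baseline Cost}

Take the target of~\cite{ABCM}, namely $A=30$ and $V=5$ at $N=2^{20}$. Offer $25$
attention seats at \$1.92, five attention seats at \$0.92, and five validation seats
at \$57.01. The attention rents sum to $25.30$, which is below
$28\cdot0.91=25.48$, so the proof of Theorem~\ref{thm:unique} applies with
$\eta=0.01$. Every pure equilibrium then has exactly $30$ operators.

\subsection{Comparison with the Equal Split}

The attention pool above is \$52.60 per hour. With an equal split, the
non-decreasing design of~\cite{ABCM} reaches $29$ operators at $N=2^{24}$, where the
pool must be at least $29\cdot15.27=\$442.83$. Their decreasing design pays \$90 at
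the target and nothing after two more identities register. Under the seat rule, an
attacker who adds $t\le28$ identities leaves at least $30-t$ operators fully paid.
The operators whose seats it copies receive nothing from that pool.

\section{A Merged Pool and the Limitations of Our Results}
\label{sec:merged}

When identities have different costs, the other inequalities of
Lemma~\ref{lem:copy} can bind. Together they are sufficient. Both theorems of this
section are proved in Appendix~\ref{app:merged}.

\begin{theorem}
\label{thm:general}
Let $M\ge3$ and $0<b_j\le w_j$ for $j\in[M]$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are a non-decreasing rule and a profile in which operator $j\in[M]$
  holds one identity of cost $b_j$ and is paid $w_j$, nobody else registers, and no
  operator inside or outside the pool can raise its rent.
\item The inequalities~\eqref{eq:copy} hold.
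\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:merged}
Let $2\le V<A$. With a merged pool, there is a non-decreasing rule that has a good
$(A,V)$-equilibrium if and only if
\begin{equation}
\label{eq:merged}
  c\le(V-1)d_a\qquad\text{and}\qquad(A-2)(c-d_a)\le(V-2)d_v.
\end{equation}
In that case a fixed pool of size $A(c+d_a)+Vd_v$ suffices.
\end{theorem}

Merging helps because the money freed by copying cheap attention seats can be passed
to validators, whose identities are expensive to copy. The resulting rule solves a
linear program in each state, so it is less simple than the seat rule.

\paragraph{Limitations.}
Theorem~\ref{thm:unique} concerns pure equilibria and the existence of an improving
path. It does not say that every such path converges, or how quickly. Inefficient
mixed equilibria can remain. With a finite population, seat rules have a symmetric
equilibrium by Nash's theorem~\cite{Nash51}, since only finitely many strategies
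cost less than the pools. Theorem~\ref{thm:price}(iii) limits its diversity.

Like~\cite{ABCM}, we do not treat collusion. Two operators can share a node and keep
their labels without changing anything that a rule sees. We also do not model an
operator who commits to holding several seats and forgoes a short-term gain to keep
others out.

Finally, identity costs are linear, and the margins in Section~\ref{sec:example} are
small enough that sharing proof work among identities would change the figures. The
construction for $V=0$ tolerates some sharing. If one identity costs $d_a$ and $q$
identities cost at least $d_a+(q-1)\delta$, where $0<\delta\le d_a$, we can apply
Theorem~\ref{thm:separate} with node cost $c+d_a-\delta$ and identity cost $\delta$.
Every $A\ge3$ is then sustainable if $c+d_a\le2\delta$.

\section{Conclusion}

The bound $A\le1+2d_a/c$ depends on dividing the reward equally. Once identities may
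choose seats, a fixed pool sustains any number of operators when $d_a\ge c$. Below
that threshold the number of validators determines the limit. The rule that achieves
this needs no change to the attention proofs. It would be useful to know whether a
linear budget is compatible with fast convergence of best responses, and with node
costs that are private and unequal.

\appendix

\section{Proof of Proposition~\ref{prop:stable}}
\label{app:stable}

\begin{proof}
The left side of~\eqref{eq:rents} is at least $(M-2)\rho_{\min}$, so
$\rho_{\min}\le d$. Since $R=Md+\rho([M])$, we get
\begin{equation}
\label{eq:pool}
  R\le(2M-2)d+2\rho_{\min}\le2Md,
  \qquad
  R-w_j\le(2M-2)d\quad\text{for all }j.
\end{equation}
A single deviation leaves at most one seat vacant. The label $\star$ then earns
nothing and affects no payment, so we may assume that the deviator does not use it.
Let $J$ be the set of crowded seats after the deviation, and let $m=|J|$. The
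deviator owns a lone identity only if it is the holder of a seat $i$ and keeps
exactly one identity there.

\emph{Case 1: $m\le M-2$.} At least two seats are not crowded and at most one is
vacant, so a lone identity exists and clause 2(a) applies. A deviator without a lone
identity is paid nothing. A deviator with one is the holder of a seat $i$, and no
seat is vacant. It receives $w_i+w(J)/(M-m)$ and spends at least $(m+1)d$. If $m=0$,
its rent is $\rho_i$. If $m\ge1$, then because $J$ omits at least two seats,
\[
  \rho(J)\le\rho([M])-2\rho_{\min}\le(M-2)d\le m(M-1-m)d.
\]
Thus $w(J)\le m(M-m)d$, and the rent is at most $\rho_i$.

\emph{Case 2: $m\ge M-1$ and no seat is vacant.} Either at least $2M$ identities
share $R$, or one seat $j$ has a lone identity and at least $2M-2$ identities share
$R-w_j$. By~\eqref{eq:pool}, every identity on a crowded seat receives at most its
cost $d$. A lone identity on seat $j$ receives exactly $w_j$. Both claimed bounds
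follow.

\emph{Case 3: $m=M-1$ and one seat is vacant.} The deviator is the former holder of
that seat. It owns $q\ge M-1$ of the $M-1+q$ identities, and its rent is
\[
  f(q)=\frac{qR}{M-1+q}-qd.
\]
For $q\ge M-1$ we have $f'(q)\le R/(4(M-1))-d\le0$, using $R\le2Md$. Therefore
$f(q)\le R/2-(M-1)d\le\rho_{\min}$ by~\eqref{eq:pool}.
\end{proof}

\section{Proof of Theorem~\ref{thm:unique}}
\label{app:unique}

We first prove two lemmas about a single pool paid by a seat rule. All moves in
them change only that pool. For an operator that is already active, a move that
raises its rent also raises its utility.

\begin{lemma}
\label{lem:unsettled}
Suppose that $R<(2M-2)d$. If the pool is not settled and at most one seat is vacant,
then some operator in the pool can strictly raise its rent by a move that lowers the
number of identities or leaves at least two seats vacant.
\end{lemma}

\begin{proof}
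Assume that no such move exists.

\emph{Unpaid identities.} No identity has label $\star$, since removing it would
change no payment. At most $M-2$ seats are crowded. Otherwise there would be at least
$2M-2$ identities, costing more than $R$, and some operator would have negative rent
and could withdraw. Hence clause 2(a) applies, and only lone identities are paid.
Every operator in the pool therefore owns a lone identity. No seat has three or more
identities, since removing one of them would change no payment.

\emph{Vacancies and multiple seats.} Consider the move in which an operator replaces
all its identities by one $\star$. If this leaves at least two seats vacant, its rent
becomes $R-d$. This is a strict gain: at least $M-1\ge2$ seats were occupied, so the
operator either had two or more identities or shared $R$ with another paid operator.

If some seat is vacant, the move is available to every owner of a lone identity. So
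no seat is vacant. The move is also available to an operator that is the only
occupant of two seats. So every operator in the pool owns exactly one lone identity,
and each crowded seat has two identities with different owners.

\emph{Averaging over withdrawals.} Let $k$ be the number of operators in the pool and
$m=M-k$ the number of crowded seats. Then $k\ge2$, and $m\ge1$ because the pool is
not settled. The remainder $W$ is the sum of $w_j$ over the crowded seats. Suppose
that operator $i$ sits on $m_i$ crowded seats, and let $W_i$ be the sum of $w_j$ over
them. Then $\sum_im_i=2m$ and $\sum_iW_i=2W$.

If $i$ withdraws from these seats, their other occupants become lone. This is not
profitable, so
\[
  \frac Wk-m_id\ge\frac{W-W_i}{k+m_i},
  \qquad\text{that is,}\qquad
  \frac{m_iW}{k}+W_i\ge d\,m_i(k+m_i).
\]
The inequality also holds when $m_i=0$. Summing over $i$ gives
\[
  \frac{2W(m+k)}{k}\ge d\Bigl(2mk+\sum_im_i^2\Bigr).
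\]
We deduce that $W\ge(2m+k-2)d$. If $m=1$, then $\sum_im_i^2=2$, and the display gives
$W\ge kd$ as required. If $m\ge2$, Cauchy--Schwarz gives $\sum_im_i^2\ge4m^2/k$, so
\[
  \frac Wd\ge\frac{mk^2+2m^2}{m+k}
  =2m+k-2+\frac{(k-2)\bigl(m(k-1)-k\bigr)}{m+k}\ge2m+k-2.
\]
Each of the other $k$ seats has $w_j\ge d$. Hence $R\ge W+kd\ge(2M-2)d$, a
contradiction.
\end{proof}

\begin{lemma}
\label{lem:reset}
Suppose that $R-Md>c$ and at least two seats are vacant. Then an improving path leads
to a state in which the pool contains a single identity. This identity is on
seat~$1$, and its owner holds no identity in any other pool.
\end{lemma}

\begin{proof}
If no identity has label $\star$, an inactive operator registers one and gains
$R-d-c>0$. The identities on seats are now unpaid, and their owners withdraw them in
turn without changing any payment. Next, an inactive operator registers one identity
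on every seat and gains $R-Md-c>0$. The identities with label $\star$ are now unpaid,
and their owners withdraw them. Finally, the remaining operator gives up every seat
except seat~$1$. It is still paid $R$ and saves $(M-1)d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The hypotheses imply that $V=0$ or $V\ge3$. Choose $0<\eta<c$ such that
\[
  (A-V)c+A\eta<(A-2)d_a
  \qquad\text{and, if }V>0,\qquad
  V(c+\eta)<(V-2)d_v.
\]
Call a seat \emph{high} if its rent is $c+\eta$ and \emph{low} if its rent is $\eta$.
Number the seats so that seat~$1$ is high in each pool. In each pool
$c<\rho([M])<(M-2)d$, so Proposition~\ref{prop:stable} and both lemmas apply.

Call a profile a \emph{target} if each pool is settled and the $V$ validators hold the
$V$ low attention seats. In a target every active operator has positive utility. By
Proposition~\ref{prop:stable}, a target is a good $(A,V)$-equilibrium. We construct an
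improving path to a target.

If $V>0$, start with the validation pool. Repeated use of Lemma~\ref{lem:unsettled}
ends, after finitely many moves, with a settled pool or with at least two vacant
seats. In the second case, apply Lemma~\ref{lem:reset} and let inactive operators take
the remaining seats one at a time. Each is lone and no $\star$ is present, so each
gains at least $\eta$. The validation pool is now settled, and it does not change
again.

Apply Lemma~\ref{lem:unsettled} repeatedly to the attention pool. If this ends in a
target, we are done. If it ends in a settled pool that is not a target, then some low
seat is held by a non-validator. That operator has utility $\eta-c<0$, and it leaves.
The pool now has $A-1$ identities and one vacant seat, so one more move from
Lemma~\ref{lem:unsettled} leaves at least two seats vacant.

In all remaining cases, then, Lemma~\ref{lem:reset} applies. It leaves one
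non-validator on seat~$1$. The validators now take one low seat each, and inactive
operators take the other high seats. Each of these moves gains at least $\eta$, and
the result is a target.

A pure equilibrium admits no improving move, so it must already be a target.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}
\label{app:price}

\begin{proof}
(i) Let $D$ be the expected total cost of all identities, including deposits.
Equilibrium utilities are nonnegative, so $\bar G\ge D+c\mu\ge(c+d_a)\mu$. An inactive
operator can register an independent copy of everyone's identities. The total payment
does not fall, and by exchangeability the copy receives half of it in expectation.
Hence $\bar G/2\le D+c$. Combining the two bounds gives $\bar G\ge\bar G/2-c+c\mu$.

(ii) Apply Theorem~\ref{thm:separate} with $V=0$ and identity cost $\max\{c,d_a\}$.

(iii) Suppose that $\ell$ operators use the common strategy and each is active with
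probability $\pi>0$, so that $\mu=\ell\pi$. Call a sample from the strategy,
conditioned on being active, a \emph{draw}. Let $b$ be the expected identity cost of a
draw. Let $G_m$ be the expected total payment to $m$ independent draws. Then $G_0=0$
and $G_m$ is non-decreasing in $m$.

An operator faces $Z\sim\mathrm{Bin}(\ell-1,\pi)$ draws. By exchangeability, playing
one draw or two independent draws gives it utility
\[
  u_1=\E\Bigl[\frac{G_{Z+1}}{Z+1}\Bigr]-b-c
  \qquad\text{or}\qquad
  u_2=\E\Bigl[\frac{2G_{Z+2}}{Z+2}\Bigr]-2b-c.
\]
One draw is a best response, so $u_1\ge0$ and $u_1\ge u_2$. From $2u_1-u_2\ge0$ and
$G_{Z+2}\ge G_{Z+1}$ we obtain
\[
  c\le\E\Bigl[\frac{2G_{Z+1}}{(Z+1)(Z+2)}\Bigr].
\]
Let $X\sim\mathrm{Bin}(\ell,\pi)$, so that $\bar G=\E[G_X]$. For every function $f$ we
have $\mu\,\E[f(Z+1)]=\E[Xf(X)]$. Therefore
\[
  c\mu\le\E\Bigl[\frac{2G_X}{X+1}\Bigr]
  \le2\,\E[G_X]\;\E\Bigl[\frac1{X+1}\Bigr]
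  =2\bar G\,\frac{1-(1-\pi)^{\ell+1}}{(\ell+1)\pi}
  \le\frac{2\bar G}{\mu}.
\]
The second inequality holds because $G_X$ is non-decreasing in $X$ and $1/(X+1)$ is
decreasing.
\end{proof}

\section{Proofs for the Merged Pool}
\label{app:merged}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Lemma~\ref{lem:copy} shows that (i) implies (ii). Assume (ii), and put $R=w([M])$ and
$e_j=2b_j-w_j$. Then
\begin{equation}
\label{eq:slack}
  e(S)\ge0\qquad\text{whenever }|S|\ge M-2.
\end{equation}
For $|S|=M-2$ this is~\eqref{eq:copy}. For larger $S$ it follows by averaging over the
subsets of size $M-2\ge1$.

\emph{The rule.} Use seats $1,\dots,M$ as labels, with costs $b_1,\dots,b_M$, and let
operator $j$ hold seat $j$. The rule pays nothing if a seat is vacant and pays $R$ in
total otherwise, so it is non-decreasing. A holder gains nothing by vacating its seat.

Fix a state with $n_j\ge1$ identities on each seat $j$. Let $p_j$ be the payment per
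identity on seat $j$, and put
\[
  B=\sum_j(n_j-1)b_j,\qquad T(p)=\sum_j(n_j-1)p_j.
\]
If holder $i$ produced this state, its rent is $p_i+T(p)-b_i-B$. If an outsider did,
its rent is $T(p)-B$. It thus suffices to find $p\ge0$ with $\sum_jn_jp_j=R$ and
\begin{equation}
\label{eq:lp}
  T(p)\le B,\qquad T(p)+p_i-w_i\le B\quad\text{for all }i.
\end{equation}
When all $n_j$ equal $1$, these constraints force $p=w$, as required.

\emph{Duality.} Both the set of payment vectors and the set
$\{\nu\ge0:\sum_j\nu_j\le1\}$ are compact and convex. By the minimax theorem,
\eqref{eq:lp} has a solution if for each such $\nu$ some payment vector satisfies
\[
  T(p)+\sum_j\nu_j(p_j-w_j)\le B.
\]
Let $y=\max_j(1-\nu_j)/n_j\in(0,1]$, and give the whole pool to the identities on a
seat that attains the maximum. The left side becomes
\[
  R(1-y)-\sum_j\nu_jw_j=\sum_jw_j(1-y-\nu_j).
\]
Put $x_j=(1-y-\nu_j)^+$. It remains to prove that $\sum_jw_jx_j\le B$. Since
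$\nu_j\ge0$ and $1-\nu_j\le n_jy$, we have
\[
  x_j\le1-y\qquad\text{and}\qquad x_j\le(n_j-1)y.
\]
Let $J=\{j:n_j\ge2\}$ and $k=M-|J|$. Then $x_j=0$ outside $J$, and $b(J)\le B$.

\emph{Case 1: $k\ge2$.} Each $j\notin J$ has $\nu_j\ge1-y$, so $1-y\le1/k$. Then
$\sum_jw_jx_j\le w(J)/k\le b(J)$ by~\eqref{eq:copy}.

\emph{Case 2: $k\le1$ and $y\ge1/2$.} Here $\sum_jw_jx_j\le w(J)/2\le b(J)$
by~\eqref{eq:slack}.

\emph{Case 3: $k\le1$ and $y<1/2$.} Now $n_j-1\ge2x_j$, so
\[
  B-\sum_jw_jx_j\ge\sum_je_jx_j=(1-y)\sum_je_j(1-z_j),
  \qquad\text{where }z_j=1-\frac{x_j}{1-y}.
\]
We have $0\le z_j\le1$ and $z_j\le\nu_j/(1-y)\le2\nu_j$. So $z$ lies in the polytope
$\{z\in[0,1]^M:\sum_jz_j\le2\}$, whose vertices are the indicator vectors of the sets
with at most two elements. By~\eqref{eq:slack}, the affine function
$\sum_je_j(1-z_j)$ is nonnegative at every vertex, and hence at $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:merged}}

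\begin{proof}
Let $M=A$. Put $b_j=d_a+d_v$ for validators and $b_j=d_a$ for the other operators.

\emph{Necessity.} In a good equilibrium $w_j\ge b_j+c$. Lemma~\ref{lem:copy} then gives
\begin{equation}
\label{eq:sets}
  c\,|J|\le(A-|J|-1)\,b(J)\qquad\text{whenever }|J|\le A-2.
\end{equation}
Taking $J$ to be the non-validators gives the first inequality of~\eqref{eq:merged}.
Taking $J$ to be everyone but two validators gives the second.

\emph{Sufficiency.} Assume~\eqref{eq:merged}. We check~\eqref{eq:sets} for a set of
size $s$. If $s\le A-V$, it follows from $b(J)\ge sd_a$ and $A-s-1\ge V-1$. If
$A-V\le s\le A-2$, then $b(J)\ge sd_a+(s-A+V)d_v$. The function
\[
  s\longmapsto(A-s-1)\bigl(sd_a+(s-A+V)d_v\bigr)-cs
\]
is concave, and by~\eqref{eq:merged} it is nonnegative at $s=A-V$ and at $s=A-2$.
So~\eqref{eq:sets} holds.

Now set $w_j=b_j+c$, for which~\eqref{eq:sets} is~\eqref{eq:copy}. Use the rule from
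the proof of Theorem~\ref{thm:general}, with each validator's seat declaring both
roles. Every operator has utility zero and no deviation gives more. This is a good
$(A,V)$-equilibrium.

\emph{A fixed pool.} In a nonempty state with a vacant seat, change the rule so that
$R$ is split equally among the identities on one least populated occupied seat. This
affects only deviations in which a holder $i$ vacates its own seat. Let $L\ge1$ be the
least population of the other seats after such a deviation, and let
$\beta=\sum_{j\ne i}b_j$. The deviator owns $L-1$ of the paid identities and at least
$L-1$ identities on every seat $j\ne i$. Its rent is therefore at most
\[
  h(L)=(L-1)\Bigl(\frac RL-\beta\Bigr).
\]
Clearly $h(1)=0$. The largest value of $e_j=b_j-c$ is attained by two validators, and
by~\eqref{eq:slack} the remaining values have a nonnegative sum. Thus
$e([A])\ge2e_i$, and
\[
  h(2)=\frac R2-\beta=b_i-\frac{e([A])}2\le b_i-e_i=c.
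\]
Since $V\ge2$ we have $b_i\le\beta$, so~\eqref{eq:slack} gives
$R\le2(b_i+\beta)\le4\beta$. For $L\ge2$ it follows that
\[
  h(L)-h(2)=(L-2)\Bigl(\frac R{2L}-\beta\Bigr)\le0.
\]
No such deviation has rent above $c$, so the equilibrium is preserved.
\end{proof}

\end{document}
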